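# A Kraft Inequality for Inferior Sampling in a Bandit Problem with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-armed bandit with linear mean rewards, Gaussian noise of known variance, and bounded i.i.d. covariates of known law. The arms tie on a known hyperplane of probability zero. Their parameters are at least a known distance apart and are otherwise unrestricted. For every covariate law under which the oracle rule fails to excite the difference between the arms, we determine the minimax expected number of inferior pulls up to an additive constant. It is a sum of reciprocal quantiles plus an entropy term. We then characterize, again up to an additive constant, all worst-case growth curves that one policy can achieve at every horizon. If the gap between the arms varies with the covariate, the criterion is Kraft's inequality. If the gap is constant, as in the example of Goldenshluger and Zeevi and in the bandit without covariates, it is a strictly weaker, local form of that inequality.

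**Keywords:** Two-armed bandit, side information, inferior sampling rate, persistent excitation, Kraft's inequality, unknown horizon.

## I. Introduction

In the allocation problem of Robbins (1952), evidence about an arm is obtained only by pulling it. Lai and Robbins (1985) showed that a uniformly good policy must therefore pull an inferior arm on the order of $\ln n$ times in $n$ steps. A covariate observed before each decision can change this conclusion, because an arm may be studied where it is superior and the findings extrapolated; see Woodroofe (1979) and Wang, Kulkarni and Poor (2005).

Goldenshluger and Zeevi (2011) showed that the logarithm returns when the covariates do not provide *persistent excitation*. Their main example has two regression lines that cross at the origin, with slopes at least $\eta$ apart. The covariate is uniform on $\{-1,1\}$ and the noise variance is $\sigma^2$. Write $S_n$ for the worst-case expected number of inferior pulls of a policy, and put $\kappa=2\eta^2/\sigma^2$. They proved that

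$$\sum_{t=1}^n e^{-\kappa S_t}\le 4S_n, \tag{1}$$

and deduced that $\kappa S_n\ge(1-o(1))\ln n$.

The leading term is now well understood in several related settings. For finitely many contexts, Hao, Lattimore and Szepesvári (2020) found the optimal instance-dependent coefficient of $\ln n$ in the regret. They and Papini et al. (2021) identified when the regret can be bounded. Without covariates, finite-time lower bounds appear in Kulkarni and Lugosi (2000) and Bubeck, Perchet and Rigollet (2013). For two Gaussian arms with known gap and known horizon, Garivier, Kaufmann and Lattimore (2016) showed that the coefficient $1/\kappa$ is attained, and Jin et al. (2021) obtained a remainder of order $\sqrt{\ln n}$. In models with unknown gaps, Honda and Takemura (2015) and Garivier, Ménard and Stoltz (2019) studied second-order terms of order $\ln\ln n$. These results do not say which sequences $(S_n)$ are possible.

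This paper answers that question up to an additive constant. We treat the parameter class of the example above, in any dimension and for any bounded covariate law without ties. The answer is simplest when excitation is absent, the covariate takes finitely many values, and the gap between the arms is not the same at all of them. Let $\kappa$ be the information carried by an inferior pull at the most informative value. Then a nondecreasing sequence $(s_n)$ satisfies $S_n\le s_n+O(1)$ for some policy if and only if

$$\sum_{n=1}^\infty e^{-\kappa s_n}<\infty. \tag{2}$$

This is Kraft's inequality: up to a constant, $\kappa s_n$ must be the length in nats of a prefix code for the horizon. Thus the right side of (1) can be replaced by a constant, and there is no other constraint.

Theorems 1 and 2 give the minimax rate and the form of (2) for general covariate laws. Theorem 3 treats a constant gap, where the sums in (2) need only be bounded over the windows $\ln n<t\le n$. In all these cases, not knowing the horizon costs an additional $(1+o(1))\kappa^{-1}\ln\ln n$ pulls along a subsequence.

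The reason for (2) is that inferior pulls are of two kinds. Deliberate experiments can be placed at the most informative covariates. Pulls made because the policy has settled on the wrong rule occur at all covariates, so they use up the error budget while yielding less information. This waste accumulates, and the resulting shortage of information makes further waste more likely.

## II. Formulation and Main Results

### A. The model.

Let $Z,Z_1,Z_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with law $P_Z$, such that $\|Z\|\le\rho$ and $\mathbb E ZZ^T$ is nonsingular. After observing $Z_t$, a policy $\pi$ selects an arm $i\in\{1,2\}$ and receives

$$Y_t=\theta_i^TZ_t+\varepsilon_t^{(i)}.$$

The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. Policies may use the whole past and may randomize.

Fix a unit vector $v$, put $X=v^TZ$, and assume that $\mathbb P(X=0)=0$. For $\eta>0$ let

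$$\Theta_\eta=\{(\theta_1,\theta_2):\ \theta_2-\theta_1=\delta v\ \text{ for some } |\delta|\ge\eta\}.$$

With $Z=(1,X)^T$ and $v=(0,1)^T$, this is the class in Theorem 1 of Goldenshluger and Zeevi (2011). The quantities $P_Z,v,\eta,\sigma$ are known to the policy. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on these quantities and may change from line to line.

Let $T_{\inf}(n)$ count the steps $t\le n$ at which the arm with the smaller conditional mean is pulled. Define

$$S_n(\pi)=\sup_{\theta\in\Theta_\eta}\mathbb E^\pi_\theta T_{\inf}(n),\qquad S_n^*=\inf_\pi S_n(\pi).$$

The policy in the infimum may depend on $n$. The next definition requires one policy for all $n$.

**Definition 1:** A nonnegative, nondecreasing sequence $(s_n)$ is *attainable* if $\sup_n[S_n(\pi)-s_n]<\infty$ for some policy $\pi$.

Put $\bar\theta=(\theta_1+\theta_2)/2$. The oracle, which always pulls the superior arm, has conditional mean reward $\bar\theta^TZ+|\delta||X|/2$. Under the following assumption the second term cannot be separated from the first.

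**(N)** There is a vector $u\in\mathbb R^d$ such that $|X|=u^TZ$ almost surely.

For $Z=(1,X)^T$, Assumption (N) holds exactly when $X$ has constant sign or takes two values. It also holds when $Z$ is the indicator vector of one of $d$ types, and whenever $\max(X,0)$ is among the regressors. Section II-E shows that (N) is the appropriate notion of lack of excitation for $\Theta_\eta$.

### B. The minimax inferior sampling rate.

The information carried by an inferior pull is measured by

$$W=2\eta^2X^2/\sigma^2,\qquad \kappa=\operatorname{ess\,sup}W.$$

For $r=1,2,\dots$ put

$$n_r=\lfloor e^r\rfloor,\qquad \kappa_r=\inf\{x:\mathbb P(W>x)\le e^{-r}\},\qquad c_r=1/\kappa_r,\qquad w_r=c_r-c_{r+1}.$$

Then $0<\kappa_r\uparrow\kappa$, $w_r\ge0$, and $\mathbb P(W>\kappa_r)\le e^{-r}\le\mathbb P(W\ge\kappa_r)$. With the convention $0\ln(1/0)=0$, define

$$m_R=\sum_{r=1}^R c_r+\sum_{r=1}^R w_r\ln\frac1{w_r}.$$

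**Theorem 1:** Under Assumption (N), for all $n\ge3$,

$$\big|S_n^*-m_{\lfloor\ln n\rfloor}\big|\le C.$$

*Remarks:*

1) Around time $e^r$ a policy can afford to wait for a covariate with $W\ge\kappa_r$. Thus $c_r$ is the price, in inferior pulls, of one nat of evidence at that time. The entropy term is the cost of buying a safety margin before the price has finished falling.

2) If $\mathbb P(W>\kappa-\epsilon)=\exp(-\epsilon^{-a})$ for small $\epsilon$, where $a>1$, then $\kappa_r=\kappa-r^{-1/a}$ for large $r$. Hence $S_n^*-\kappa^{-1}\ln n\sim\frac{a}{a-1}\kappa^{-2}(\ln n)^{1-1/a}$.

3) The entropy term cannot be omitted. If $\mathbb P(W>\kappa-\epsilon)=\exp(-e^{1/\epsilon})$ for small $\epsilon$, then $w_r\sim(\kappa^2r\ln^2r)^{-1}$, and the term is asymptotic to $\kappa^{-2}\ln\ln\ln n$.

### C. Kraft's inequality.

**Theorem 2:** Suppose that (N) holds and that $W$ is not almost surely constant.

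(i) Every policy satisfies

$$\sum_{n=1}^\infty e^{-\kappa S_n(\pi)}\le\frac4{\kappa-\mathbb EW}.$$

(ii) A nonnegative, nondecreasing sequence $(s_n)$ is attainable if and only if

$$\sum_{r=1}^\infty\exp\{-\kappa_r(s_{n_r}-S^*_{n_r})\}<\infty. \tag{3}$$

By Theorem 1, $S^*_{n_r}$ may be replaced in (3) by the explicit quantity $m_r$. The criterion simplifies unless $W$ has very little mass near $\kappa$.

**Corollary 1:** Suppose, in addition to the assumptions of Theorem 2, that $\sum_r(\kappa-\kappa_r)<\infty$. Then $S_n^*=\kappa^{-1}\ln n+O(1)$, and (3) is equivalent to (2).

*Remarks:*

1) The additional condition holds if $\mathbb P(W>\kappa-\epsilon)\ge\epsilon^a$ for some $a>0$ and all small $\epsilon$. This includes all finitely supported laws.

2) Condition (3) says that the excess over the minimax rate, converted to nats at the current price, must suffice to encode the order of magnitude of the horizon.

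### D. Constant gaps and traditional bandit problems.

The remaining case includes the example behind (1). It also includes the Gaussian two-armed bandit without covariates and with gap at least $\eta$, obtained by taking $d=1$ and $Z=v=1$.

**Theorem 3:** Suppose that (N) holds and that $W=\kappa$ almost surely.

(i) For every policy and every $n$,

$$\sum_{\ln n<t\le n}e^{-\kappa S_t(\pi)}\le C.$$

(ii) A nonnegative, nondecreasing sequence $(s_n)$ is attainable if and only if

$$\sup_n\sum_{\ln n<t\le n}e^{-\kappa s_t}<\infty. \tag{4}$$

*Remarks:*

1) Part (i) improves the right side of (1) to $O(\log^*n)$, where $\log^*n$ is the number of logarithms needed to bring $n$ below one. The window appears because all inferior pulls are now equally informative. A short spell with the wrong rule supplies observations that would have been needed later in any case.

2) Let $\omega(y)=0$ for $y\le1$ and $\omega(y)=\ln y+\omega(\ln y)$ for $y>1$. Thus
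$$\omega(n)=\ln n+\ln\ln n+\ln\ln\ln n+\cdots,$$
with all positive terms retained. This is the natural-logarithm version of the universal code length of Elias (1975) and Rissanen (1983). Differentiation shows that $\int_{\ln y}^ye^{-\omega(x)}dx=1$ for $y\ge1$, so the window sums of $e^{-\omega(t)}$ tend to one. Hence $\omega(n)/\kappa$ is attainable, and every policy has $\kappa S_n(\pi)\ge\omega(n)-C$ infinitely often.

3) Since $\sum_ne^{-\omega(n)}=\infty$, condition (4) is strictly weaker than (2).

The cost of an unknown horizon has the same leading term in both cases.

**Corollary 2:** Under Assumption (N),

$$\min_\pi\ \limsup_{n\to\infty}\frac{S_n(\pi)-S_n^*}{\ln\ln n}=\frac1\kappa.$$

### E. The role of excitation.

Under (N), the vector $u-v$ is orthogonal to $Z$ on $\{X>0\}$, and $u+v$ is orthogonal to $Z$ on $\{X<0\}$. At least one of these vectors is nonzero. The oracle's design matrix for one of the arms is therefore always singular, so persistent excitation in the sense of Goldenshluger and Zeevi (2011) fails. The following simple fact completes the classification.

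**Proposition 1:** If (N) does not hold, then $\sup_nS_n(\pi)<\infty$ for some policy $\pi$.

Our lower bounds use only configurations with $|\delta|=\eta$, so all the results also hold when the separation is known exactly. They do use the fact that $\bar\theta$ is unrestricted, and we do not claim them for bounded subsets of $\Theta_\eta$.

## III. Proofs

Assumption (N) is in force except in the proof of Proposition 1.

### A. Preliminaries.

*A sequence of configurations.* For $j=0,1,\dots$ define $\theta^{(j)}\in\Theta_\eta$ by

$$\theta^{(j)}_1=j\eta u-(-1)^j\eta v/2,\qquad\theta^{(j)}_2=j\eta u+(-1)^j\eta v/2.$$

Write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $\theta^{(j)}$ and a fixed policy. Under $\theta^{(j)}$ the two arms have means $(j\pm\frac12)\eta|X|$. Passing to $\theta^{(j+1)}$ leaves the mean of the superior arm unchanged and raises the other mean by $2\eta|X|$. The arms thus exchange roles at every covariate. By the chain rule, the Kullback–Leibler divergence from $\mathbb P_j$ to $\mathbb P_{j+1}$, up to any bounded stopping time, is the $\mathbb P_j$-expected sum of $W$ over the inferior pulls.

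In their example, Goldenshluger and Zeevi (2011) use a translate of the pair $\theta^{(0)},\theta^{(1)}$. We average over the whole sequence, in the manner of the Hunt–Stein argument.

*Two rules.* Rule $+1$ pulls arm 2 if $X>0$ and arm 1 otherwise. Rule $-1$ does the opposite. The rule $\operatorname{sign}\delta$ always pulls the superior arm, and we call it *correct*. The conditional mean reward of rule $a$ is

$$\bar\theta^TZ+a\delta|X|/2=\phi_a^TZ,\qquad\phi_a=\bar\theta+a\delta u/2.$$

Hence $\phi_a$ can be estimated by least squares while rule $a$ is followed. Hoeffding's inequality, applied to each matrix entry, gives

$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_{t\le n}Z_tZ_t^T\Big)<cn\Big\}\le Ce^{-cn}. \tag{5}$$

*Codes.* A *code* is a real sequence $(g_r)_{r\ge1}$ with $\sum_re^{-g_r}\le1$. In particular $g_r\ge0$. For a sequence $L=(L_r)_{r\ge1}$, with $L_0=0$, put

$$\Gamma_R(L)=\sum_{r\le R}c_r(L_r-L_{r-1})=\sum_{r<R}w_rL_r+c_RL_R.$$

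The weights in the last expression are nonnegative and sum to $c_1$. If $L_r=r+g_r$, then

$$\Gamma_R(L)=\sum_{r\le R}c_r+\sum_{r<R}w_rg_r+c_Rg_R. \tag{6}$$

From $e^{-x}\ge1-x$ we get, for $w\ge0$ and real $g$,

$$w\ln(1/w)\le wg+e^{-g}. \tag{7}$$

Comparison with $\int_0^\infty e^{-x}dx$ shows that every nondecreasing sequence with $A_0=0$ satisfies

$$\sum_{t\ge1}(A_t-A_{t-1})e^{-A_t}\le1. \tag{8}$$

Finally, with $n_0=0$, *block $r$* is the set of integers $n_{r-1}<t\le n_r$. It has between $e^r/2$ and $e^r$ elements.

### B. The key lemmas.

The first lemma refines the testing argument behind (1). It bounds the error probability at each covariate value separately.

**Lemma 1:** For every policy $\pi$ there are measurable functions $f_t:\mathbb R^d\to[0,1]$ such that, with $I_t=\sum_{s\le t}\mathbb E[Wf_s(Z)]$,

$$\sum_{s\le t}\mathbb Ef_s(Z)\le S_t(\pi)\quad\text{and}\quad f_t(Z)\ge\tfrac14e^{-I_{t-1}}\ \text{ a.s.},\qquad t\ge1.$$

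*Proof:* Let $f_{j,t}(z)$ be the $\mathbb P_j$-probability of an inferior pull at step $t$, given $Z_t=z$. The divergence from $\mathbb P_j$ to $\mathbb P_{j+1}$ over the first $t$ steps is $I_{j,t}=\sum_{s\le t}\mathbb E[Wf_{j,s}(Z)]$.

The Bretagnolle–Huber inequality [Tsybakov (2009, Theorem 2.2)] states that $P(G)+Q(G^c)\ge\frac12e^{-\mathcal K(P,Q)}$ for every event $G$, where $\mathcal K$ is the divergence. Since $Z_t$ is independent of the past and the arms exchange roles,

$$f_{j,t}(z)+f_{j+1,t}(z)\ge\tfrac12e^{-I_{j,t-1}}.$$

Let $f^N_t$ and $I^N_t$ denote averages over $0\le j<N$. Jensen's inequality gives

$$2f_t^N(z)+1/N\ge\tfrac12\exp(-I^N_{t-1}).$$

Also $\sum_{s\le t}\mathbb Ef^N_s(Z)\le S_t(\pi)$. By a diagonal argument, there is a subsequence of $N$ along which every $f_t^N$ converges weakly in $L^2(P_Z)$. The limits $f_t$ have the stated properties. ∎

The next two lemmas convert a policy into a code and a code into a policy.

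**Lemma 2:** Suppose that $W$ is not almost surely constant. For every policy $\pi$ there is a code $g$ such that

$$S_{n_R}(\pi)\ge m_R+c_Rg_R-C\qquad\text{for all }R\ge1.$$

*Proof:* Take $f_t$ and $I_t$ from Lemma 1. Let $k_t=\kappa_r$ for $t$ in block $r$, and define

$$B_t=\sum_{s\le t}k_s\,\mathbb Ef_s(Z),\qquad A_t=\sum_{s\le t}\mathbb E[(k_s-W)^+f_s(Z)].$$

If $\kappa_r\le x<\kappa$, then $e^r\le1/\mathbb P(W>x)$. Summing a geometric series,

$$\sum_{s\ge1}\mathbb E(W-k_s)^+\le\int_0^\kappa\mathbb P(W>x)\sum_{r:\,\kappa_r\le x}e^r\,dx\le2\kappa.$$

Since $W+(k_s-W)^+=k_s+(W-k_s)^+$, it follows that

$$I_t+A_t\le B_t+2\kappa. \tag{9}$$

We have $\mathbb E(k_t-W)^+\uparrow\kappa-\mathbb EW>0$. So there are $\zeta>0$ and $t_0$, independent of $\pi$, such that $\mathbb E(k_t-W)^+\ge\zeta$ for $t\ge t_0$. For these $t$, Lemma 1 gives $A_t-A_{t-1}\ge\frac\zeta4e^{-I_t}$. Then (9) yields

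$$e^{-B_t}\le\frac{4e^{2\kappa}}\zeta(A_t-A_{t-1})e^{-A_t}.$$

By (8), $\sum_te^{-B_t}\le C_0:=t_0+4e^{2\kappa}/\zeta$. Since $B_t$ is nondecreasing, grouping the terms into blocks gives $\sum_r\exp(r-B_{n_r})\le2C_0$. Thus

$$g_r=B_{n_r}-r+\ln(2C_0)$$

is a code. By Lemma 1 and (6),

$$S_{n_R}(\pi)\ge\sum_{r\le R}c_r(B_{n_r}-B_{n_{r-1}})=\sum_{r\le R}c_r+\sum_{r<R}w_rg_r+c_Rg_R-c_1\ln(2C_0).$$

By (7), the middle sum is at least $\sum_{r<R}w_r\ln(1/w_r)-1$. The remaining term $w_R\ln(1/w_R)$ of $m_R$ is bounded because $0\le w_R\le c_1$. ∎

**Lemma 3:** For every code $g$ there is a policy $\pi$ such that

$$S_n(\pi)\le m_R+c_Rg_R+C\qquad\text{for all }R\ge1\text{ and }n\le n_{R+1}.$$

Here $W$ may be constant, and $C$ does not depend on $g$.

*Remark:* The policy tests a challenger against an accurately estimated leader, as in Lai and Robbins (1985), Garivier, Kaufmann and Lattimore (2016) and Jin et al. (2021). It uses a test of power one [cf. Robbins and Siegmund (1974)]. The additional ingredient is that the current evidence determines, through the code, both the earliest time of the next experiment and the covariates at which it may be made.

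*Proof:* The argument has four steps.

*Step 1: The policy.* Put

$$g'_r=\ln2+\min\{g_r,\ln(c_1/w_r)\},\qquad L_r=\inf_{p\ge r}(p+g'_p).$$

Since $\sum_rw_r\le c_1$, the sequence $g'$ is a code. The sequence $L$ is nondecreasing, and $r\le L_r\le r+g'_r$. By (6), and by bounding the supremum defining $e^{-L_r}$ by a sum,

$$\Gamma_R(L)\le m_R+c_Rg_R+C,\qquad\sum_{r\ge1}e^{r-L_r}\le\sum_{p\ge1}e^{-g'_p}\sum_{r\le p}e^{r-p}\le2. \tag{10}$$

For real $y$, let $r(y)=\min\{r\ge1:y<L_r\}$.

The policy runs successive *trials*, whose *leaders* alternate between the two rules. Each trial ignores all earlier data and starts with evidence $\Lambda_0=0$. In round $k=1,2,\dots$ of a trial, set $r=r(\Lambda_{k-1})$ and do the following.

(a) Follow the leader until the trial has lasted at least $n_r$ steps.

(b) Follow the leader for further steps, until the design matrix of these steps alone has smallest eigenvalue at least $k^2\rho^2$. Let $\hat\phi$ be the least squares estimate from these steps.

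(c) Follow the leader until a covariate $Z$ with $W\ge\kappa_r$ arrives. At that step make an *experiment*: pull the arm prescribed by the other rule, observe $Y$, and set

$$\xi_k=\frac{2\eta|X|}{\sigma^2}(\hat\phi^TZ-Y),\qquad\Lambda_k=\Lambda_{k-1}+\xi_k.$$

The trial ends after round $\nu=\inf\{k:\Lambda_k\le-4\}$. For the analysis, let the rounds continue beyond $\nu$.

By (5) and $\mathbb P(W\ge\kappa_r)\ge e^{-r}$, the expected length of round $k$, given the earlier rounds, is at most

$$2e^{r(\Lambda_{k-1})}+Ck^2. \tag{11}$$

Let $W_k\in[\kappa_{r(\Lambda_{k-1})},\kappa]$ be the value of $W$ at the $k$-th experiment, and let $\gamma=|\delta|/\eta\ge1$. The actions within a round do not depend on that round's rewards. So, given the earlier rounds and the covariates of round $k$, the variable $\xi_k$ is Gaussian with variance at most $2W_k(1+k^{-2})$. Its mean is $\chi\gamma W_k$, where $\chi=1$ if the leader is correct and $\chi=-1$ otherwise. Consequently,

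$$\mathbb E[e^{-\chi\xi_k/4}\mid\text{earlier rounds}]\le e^{-\kappa_1/8}. \tag{12}$$

Let $J$ be an interval of length one. By (12), the conditional probability that $\Lambda$ is in $J$ again $l$ rounds after its first visit is at most $e^{1/4-l\kappa_1/8}$. Hence

$$\mathbb E\,\#\{k\ge0:\Lambda_k\in J\}\le C\,\mathbb P(\Lambda\text{ visits }J). \tag{13}$$

*Step 2: A trial with the wrong leader.* By (12), $\mathbb P(\nu\ge k)\le Ce^{-ck}$. The process $\exp(\Lambda_k-\kappa\sum_{i\le k}i^{-2})$ is a supermartingale, so $\mathbb P(\sup_k\Lambda_k\ge y)\le e^{2\kappa-y}$. Summing (13) over the intervals $[y+i,y+i+1)$, $i\ge0$, gives

$$\mathbb E\,\#\{k\ge0:\Lambda_k\ge y\}\le Ce^{-y}.$$

A round with $r(\Lambda_{k-1})=r\ge2$ has $\Lambda_{k-1}\ge L_{r-1}$. By (10) and (11), the expected duration of the trial is therefore at most

$$\sum_{k\ge1}(2e+Ck^2)\,\mathbb P(\nu\ge k)+C\sum_{r\ge2}e^{r-L_{r-1}}\le C. \tag{14}$$

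*Step 3: A trial with the correct leader.* Now $e^{-\Lambda_k/4}$ is a supermartingale, so $q:=\mathbb P(\nu=\infty)\ge1-e^{-1}$. Fix $R$ and let

$$\tau=\inf\{k:\Lambda_k\ge L_R\ \text{ or }\ \Lambda_k\le-4\}.$$

The only inferior pulls are the experiments. If the trial has a round $\tau+1$, then by (a) its experiment comes after step $n_{R+1}$ of the trial. So the first $n_{R+1}$ steps of the trial contain at most $\tau$ inferior pulls.

To bound $\mathbb E\tau$, put $h_r=w_r$ for $r<R$ and $h_R=c_R$, so that $\sum_{r\le R}h_r=c_1$. Define

$$\Psi(y)=c_1y-\sum_{r\le R}h_r(y-L_r)^+.$$

This function is nondecreasing, vanishes at zero, and equals $\Gamma_R(L)$ on $[L_R,\infty)$. Its right derivative at $y<L_R$ is $c_{r(y)}$. Treating each kink separately, we obtain for $y<L_R$ and real $x$

$$\Psi(y+x)-\Psi(y)\ge c_{r(y)}x-\sum_{r\le R}h_r\big(|x|-|y-L_r|\big)^+. \tag{15}$$

Let $\xi'_k=\xi_k-(\gamma-1)W_k\le\xi_k$. Conditionally, $\xi_k'$ is Gaussian with mean $W_k\le\kappa$ and variance at most $4\kappa$. Thus $e^{|\xi'_k|}$ has conditional expectation at most $C$. Use the monotonicity of $\Psi$, then (15) with $x=\xi'_k$, and then $z^+\le e^z$. Since $c_{r(\Lambda_{k-1})}W_k\ge1$, on $\{\tau\ge k\}$ we get

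$$\mathbb E[\Psi(\Lambda_k)-\Psi(\Lambda_{k-1})\mid\text{earlier rounds}]\ge1-C\sum_{r\le R}h_re^{-|\Lambda_{k-1}-L_r|}.$$

By (13), $\mathbb E\sum_ke^{-|\Lambda_k-y|}\le C$ for every $y$. Summing over $k\le l$ gives

$$\mathbb E(\tau\wedge l)\le\mathbb E\Psi(\Lambda_{\tau\wedge l})+C.$$

As $\Psi$ is bounded above, $\tau$ is almost surely finite. Since $\Psi\le0$ on $(-\infty,0]$, letting $l\to\infty$ yields

$$\mathbb E\tau\le\Gamma_R(L)\,\mathbb P(\Lambda_\tau\ge L_R)+C.$$

Once the evidence has reached $L_R$, the trial ends with conditional probability at most $e^{-L_R/4}$. Hence $\mathbb P(\Lambda_\tau\ge L_R)\le q+e^{-L_R/4}$. Since $\Gamma_R(L)\le c_1L_R$, we conclude that

$$\mathbb E\tau\le q\,\Gamma_R(L)+C. \tag{16}$$

*Step 4: Summing over trials.* Every trial uses fresh observations. The number of trials with the correct leader is therefore geometric with mean $1/q$, and the number with the wrong leader is no larger. Whether a trial is started is determined before its observations are drawn. For $n\le n_{R+1}$, (14) and (16) thus give

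$$\mathbb E^\pi_\theta T_{\inf}(n)\le\frac{q\,\Gamma_R(L)+C}q\le\Gamma_R(L)+C.$$

The constants do not depend on $\theta$ or $g$, and (10) completes the proof. ∎

### C. Proof of Theorem 1

Let $R=\lfloor\ln n\rfloor$, so that $n_R\le n\le n_{R+1}$. Apply Lemma 3 to the code with $g_R=\ln2$ and $g_r=(r+1)\ln2$ for $r\ne R$. This gives $S_n^*\le m_R+C$.

If $W$ is not constant, the lower bound follows from Lemma 2, since $g_R\ge0$ and $S_n(\pi)\ge S_{n_R}(\pi)$.

If $W=\kappa$ almost surely, then $m_R=R/\kappa$. Lemma 1 gives

$$e^{I_t}-e^{I_{t-1}}\ge\kappa\,\mathbb Ef_t(Z)\,e^{I_{t-1}}\ge\kappa/4.$$

Therefore $\kappa S_n(\pi)\ge I_n\ge\ln(1+\kappa n/4)\ge R-C$. ∎

### D. Proof of Theorem 2

(i) With the notation of Lemma 1, put $A_t=\sum_{s\le t}\mathbb E[(\kappa-W)f_s(Z)]$. Then

$$I_t+A_t\le\kappa S_t(\pi),\qquad A_t-A_{t-1}\ge\tfrac14(\kappa-\mathbb EW)e^{-I_t}.$$

Hence $\frac14(\kappa-\mathbb EW)e^{-\kappa S_t(\pi)}\le(A_t-A_{t-1})e^{-A_t}$. Sum over $t$ and apply (8).

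(ii) If $(s_n)$ is attainable, Lemma 2 and Theorem 1 provide a code $g$ with $\kappa_r(s_{n_r}-S^*_{n_r})\ge g_r-O(1)$. This implies (3).

Conversely, suppose that the sum in (3) equals $Q<\infty$. Then $g_r=\kappa_r(s_{n_r}-S^*_{n_r})+\ln Q$ is a code. For the policy of Lemma 3 and $n_R\le n\le n_{R+1}$, Theorem 1 gives

$$S_n(\pi)\le m_R+s_{n_R}-S^*_{n_R}+O(1)\le s_n+O(1),$$

uniformly in $R$. ∎

### E. Proof of Theorem 3

*Step 1: Part (i).* Write $S_t=S_t(\pi)$. Fix $n\ge2$, and put $H=2\ln n$ and $M=\lceil2H^2/\kappa\rceil$. Let $n'$ be the largest $t\in\{0,\dots,n\}$ with $\kappa S_t\le H$.

Let $T_j(t)$ count those of the first $t$ pulls that are inferior under $\theta^{(j)}$. Then $T_{j+1}(t)=t-T_j(t)$. For $t\le n'$ define

$$J_j(t)=\kappa\,\mathbb E_j[T_j(t)\wedge M]\le H,\qquad G_{j,t}=\{T_j(t)<M\}.$$

Stop at time $t$ or when $T_j$ reaches $M$, whichever comes first. The divergence from $\mathbb P_j$ to $\mathbb P_{j+1}$ up to this time is $J_j(t)$, and $G_{j,t}$ is determined by then. We apply the data processing inequality, as in Kaufmann, Cappé and Garivier (2016, Lemma 1), and bound the binary entropy by $\ln2$. This gives

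$$\mathbb P_j(G_{j,t})\ln\frac1{\mathbb P_{j+1}(G_{j,t})}\le J_j(t)+\ln2.$$

By Markov's inequality, $\mathbb P_j(G_{j,t})\ge1-1/(2H)$. As $H\ge1$, its reciprocal is at most $1+1/H$. Using $J_j(t)\le H$, we obtain

$$\mathbb P_{j+1}(G_{j,t})\ge\frac1{4e}e^{-J_j(t)}.$$

For $2M\le s\le t$, the event $G_{j,s}$ implies $T_{j+1}(t)\ge s-M+1$. These thresholds are distinct integers exceeding $M$. Since $\mathbb E(T-M)^+=\sum_{k>M}\mathbb P(T\ge k)$ for integer-valued $T$,

$$\kappa S_t\ge\kappa\,\mathbb E_{j+1}T_{j+1}(t)\ge J_{j+1}(t)+\frac\kappa{4e}\sum_{s=2M}^te^{-J_j(s)},\qquad t\le n'.$$

Average over $0\le j<N$. Let $N\to\infty$ along a subsequence on which the averages of $J_j(t)$ converge to limits $J(t)$ for all $t\le n'$. By Jensen's inequality,

$$\kappa S_t\ge J(t)+A_t,\qquad\text{where }A_t=\frac\kappa{4e}\sum_{s=2M}^te^{-J(s)}.$$

Then (8) gives $\sum_{t=2M}^{n'}e^{-\kappa S_t}\le4e/\kappa$. The terms with $n'<t\le n$ contribute at most $ne^{-H}\le1$. Writing $\varphi(n)=2M=2\lceil8\ln^2n/\kappa\rceil$, we have shown that

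$$\sum_{\varphi(n)\le t\le n}e^{-\kappa S_t}\le1+4e/\kappa,\qquad n\ge2.$$

For all $n$ beyond a threshold depending only on $\kappa$, we have $\varphi(\varphi(n))\le\ln n$. Applying the last bound at $n$ and at $\varphi(n)$ proves (i) for such $n$. For smaller $n$ the sum in (i) is at most $n$. This also proves that (4) is necessary.

*Step 2: A policy that reuses observations.* Assume (4). For the rest of this proof, constants may also depend on the supremum in (4). Let $x_0$ be the constant value of $|X|$.

The policy chooses a rule before seeing the current covariate. We may therefore draw in advance, for each rule $a$, an i.i.d. list $(Z^a_i,Y^a_i)_{i\ge1}$ of the observations that its successive uses will produce.

Put $l_r=\lceil16r/\kappa\rceil$, and choose $r_0\ge2$ such that $l_r\le n_r$ for all $r\ge r_0$. Define the nondecreasing thresholds

$$L_r=\min\{\kappa s_{n_{r-1}},\,2r\}.$$

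The policy runs in epochs $r=r_0,r_0+1,\dots$, starting with an arbitrary leader. In epoch $r$, it first uses the leader $a$ until that rule has been used $n_r$ times in total. Let $\hat\phi_{a,r}$ be the least squares estimate from the first $n_r$ entries of its list, or zero if the design is singular. For $k=1,\dots,l_r$ the policy then computes

$$\Lambda_{r,k}=\frac{2\eta x_0}{\sigma^2}\sum_{i\le k}\big(\hat\phi_{a,r}^TZ_i^{-a}-Y_i^{-a}\big).$$

It uses rule $-a$ only when the required entry has not yet been observed. As soon as $\Lambda_{r,k}\ge L_r$, the epoch ends and the leader is kept. If this has not happened by $k=l_r$, the epoch ends and the leader is replaced.

At the end of epoch $r$, at least $n_r$ steps have elapsed, and neither rule has been used more than $n_r$ times.

*Step 3: The probability of a bad epoch.* Let $D_r$ be the event that $\rho\|\hat\phi_{a,r}-\phi_a\|\le1/r$ for both rules. By (5) and the Gaussian tail bound,

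$$\mathbb P(D_r^c)\le C\exp(-cn_r/r^2)\le Ce^{-2r}.$$

On $D_r$, replacing $\hat\phi_{a,r}$ by $\phi_a$ changes $\Lambda_{r,k}$ by at most a constant $b>0$, for all $k\le l_r$. After this replacement the statistic no longer depends on $r$. It is a random walk with $N(\pm\gamma\kappa,2\kappa)$ increments, where $\gamma=|\delta|/\eta\ge1$.

Removing the excess drift gives two random walks: $U_k$, with $N(\kappa,2\kappa)$ increments, and $U'_k$, with $N(-\kappa,2\kappa)$ increments. On $D_r$ we have $\Lambda_{r,k}\ge U_k-b$ if the leader is correct, and $\Lambda_{r,k}\le U'_k+b$ otherwise. Define

$$F_r=D_r^c\cup\{U_{l_r}<2r+b\}\cup\Big\{\sup_kU'_k\ge L_r-b\Big\}.$$

Since $\mathbb Ee^{-U_k/2}=e^{-\kappa k/4}$, the second event has probability at most $e^{b/2-3r}$. Since $e^{U'_k}$ is a martingale, the third has probability at most $e^{b-L_r}$. As $L_r\le2r$,

$$\mathbb P(F_r)\le Ce^{-L_r}. \tag{17}$$

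Let $\tau(y)=\inf\{k\ge1:U_k\ge y\}$. Outside $F_r$, the leader of epoch $r+1$ is correct. If the leader of epoch $r$ is also correct, that epoch reads at most $\tau(L_r+b)$ entries of the wrong rule's list.

*Step 4: Counting inferior pulls.* Let $n_{R-1}<n\le n_R$. It suffices to consider large $R$. Put $y=L_R+b$. The number of inferior pulls by the end of epoch $R$ is the largest number of entries of the wrong rule's list read in any one epoch so far. By Step 3,

$$T_{\inf}(n)\le n_{r_0}+\max\Big\{\tau(y),\frac y{2\kappa}\Big\}+\sum_{r\in\mathcal R}n_{r+1}\mathbf 1_{F_r}, \tag{18}$$

where $\mathcal R=\{r:r_0\le r\le R,\ n_{r+1}>y/(2\kappa)\}$.

For a random walk with i.i.d. increments $\xi$ of positive mean, Lorden (1970) bounds the expected overshoot of any positive level by $\mathbb E(\xi^+)^2/\mathbb E\xi$. Together with Wald's identity, this gives $\kappa\mathbb E\tau(y)\le y+\kappa+2$. Kolmogorov's inequality for $U_k-\kappa k$ gives $\mathbb P\{\tau(y)\le y/(2\kappa)\}\le4/y$. The maximum in (18) therefore has expectation at most $L_R/\kappa+C\le s_n+C$.

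By (17) and the monotonicity of $(s_t)$,

$$n_{r+1}\mathbb P(F_r)\le Ce^{-r}+C\sum_{t\in\text{block }r-1}e^{-\kappa s_t}.$$

Condition (4) implies $\kappa s_t\ge\ln t-C$, so $y\ge R-C$. Hence $e^r\ge cR$ for $r\in\mathcal R$ and large $R$. The corresponding blocks then lie in $(\ln R,n_R]$. This interval is covered by the two windows $(\ln R,R]$ and $(\ln n_R,n_R]$. By (4), the last sum in (18) has expectation at most $C$. Thus $\mathbb E^\pi_\theta T_{\inf}(n)\le s_n+C$ for all $\theta\in\Theta_\eta$. ∎

### F. Proofs of the corollaries and Proposition 1

*Corollary 1.* We have $\sum_rrw_r=\sum_r(c_r-1/\kappa)<\infty$. By $w_r\le c_1$ and (7),

$$-w_r\ln c_1\le w_r\ln(1/w_r)\le rw_r+e^{-r}.$$

Hence $m_R=R/\kappa+O(1)$, which gives the first assertion.

Theorem 2 shows that (3) implies (2). Conversely, assume (2) and put $x_r=\kappa s_{n_r}-r$. Grouping into blocks gives $\sum_re^{-x_r}<\infty$. The sequence $\kappa-\kappa_r$ is nonincreasing and summable, so $r(\kappa-\kappa_r)$ is bounded. Considering the cases $x_r\le r$ and $x_r>r$ separately,

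$$\kappa_r(s_{n_r}-S^*_{n_r})\ge\frac{\kappa_r}\kappa x_r-C\ge\min\Big\{x_r,\frac{\kappa_1}\kappa r\Big\}-C.$$

This implies (3). ∎

*Corollary 2.* For the upper bound, apply Lemma 3 and Theorem 1 to the code $g_r=\ln r+2\ln\ln(r+2)+C$, and use $c_r\to1/\kappa$.

If $W$ is not constant, the lower bound follows from Lemma 2 and Theorem 1, because every code has $g_r\ge\ln r$ infinitely often. If $W$ is constant, it follows from Theorem 1 and the second remark after Theorem 3. ∎

*Proposition 1.* If (N) fails, the bounded vector $(Z,|X|)$ has a nonsingular second moment matrix, so the analogue of (5) holds for it. Follow a rule $a$ for $k$ steps and regress the rewards on $(Z,|X|)$. The last coefficient estimates $a\delta/2$. It thus identifies the sign of $\delta$ with error probability at most $Ce^{-ck}$, uniformly over $\Theta_\eta$.

Divide time into periods of lengths $1,2,3,\dots$. In each period after the first, follow the rule indicated by the data of the preceding period. The expected total number of inferior pulls is at most $1+C\sum_k(k+1)e^{-ck}<\infty$. ∎
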